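\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\half}{\tfrac12}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Coins, Carries and Label Inference:\\ Adaptivity Is Worth $\frac12\log\log n$ Labels per Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who submits predictions and sees their scores can recover the $n$ hidden binary labels of a test set. When the score is accuracy, this is the classical problem of weighing coins on a spring scale. We prove that adaptive weighing strictly beats static weighing for all large $n$, and we determine the second-order term of the adaptive complexity. Our main result is a deterministic polynomial-time algorithm that recovers every labeling with $2n/(\log_2 n+\log_2\log_2 n-O(1))$ weighings. Every static scheme needs $2n/(\log_2 n+O(1))$, and no adaptive scheme improves on ours beyond the $O(1)$ term. The algorithm builds groups of labels that are known up to complementation, and it uses other hidden labels in place of random bits. We obtain equally sharp bounds for Log-Loss scores of fixed precision and for AUC scores, which answers two questions of Aggarwal, Xu, Feyisetan and Teissier.
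\end{abstract}

\section{Introduction}
Competitions, benchmarks and privacy audits keep their labels secret and publish only a score. Scores leak information, and the usual defence is a cap on the number of submissions. To set the cap, one must know how many labels a score can give away.

\citet{axft20} showed that one Log-Loss score of unlimited precision gives away all of them. They asked whether AUC can be exploited in the same way, and whether exact inference survives when the score is only approximate. In these settings the adversary may need many queries, and it can then base each one on the scores it has already seen.

Consider the simplest case. A server holds $n$ binary labels and tells you the accuracy of any vector of guesses. You want every label. It has been known since the 1960s that a list of submissions prepared in advance yields at most $\half\log n+O(1)$ labels per score, and that the leading term can be attained. (All logarithms written $\log$ are binary.)

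\textit{Can you finish sooner by looking at each score before choosing the next submission?}

We show that you can, for every labeling and in polynomial time. The optimal adaptive rate exceeds the static limit by $\half\log\log n+O(1)$ labels per score. Table~\ref{tab:rates} gives the corresponding rates for the other two metrics.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Score & Static, at most & Adaptive, optimal\\
\hline
Accuracy & $\half\log n$ & $\half\log n+\half\log\log n$\\
AUC & $\tfrac32\log n$ & $\tfrac32\log n+\half\log\log n$\\
Log-Loss (logits in $[-B,B]$, precision $\tau$) & $L=\log\frac{B}{\tau\sqrt n}$ & $L+\half\log L$\\
\hline
\end{tabular}
\caption{Labels recovered per query, up to an additive absolute constant. The range of $B$ and $\tau$ is given in Theorem~\ref{thm:ll}.}
\label{tab:rates}
\end{table}

The gain has a simple source. A sum of $n$ independent labels fluctuates by about $\sqrt n$. Suppose instead that the labels form $n/\log n$ groups of size $\log n$, each known up to complementation. A sum aligned with these groups fluctuates by about $\sqrt{n\log n}$, so it can carry $\half\log\log n$ more bits. The difficulty is to build the groups. We can afford to waste only an $O(1/\log n)$ fraction of the information spent on them, and some labelings will defeat our attempts. We give a merging operation that wastes nothing, and we arrange that a labeling which defeats too many merges becomes cheaper to read.

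\subsection{Related Work}
\citet{w16,w18} showed how to exploit AUC and Log-Loss oracles in competitions. For exact inference from AUC, \citet{axft20} quote a bound of $2n$ queries, which they attribute to \citet{w19}. \citet{akxft21} gave attacks on noisy and finite-precision Log-Loss scores. Those attacks read a small block of labels with each query, while a typical query of ours involves a large part of the dataset.

The coin-weighing problem goes back to \citet{sf60}. Its static complexity is $(2+o(1))n/\log n$. The lower bound is due to \citet{er63}, with a second-moment proof by \citet{m70}, and the constructions are due to \citet{l65} and \citet{cm66}. These constructions recover $\half\log n-\half\log\log n+O(1)$ labels per weighing. For the adaptive problem, \citet{m23} records the best known bounds as the counting bound $n/\log(n+1)$ and the static upper bound, and notes that it is unknown to what extent adaptivity can make weighings more informative. To our knowledge, no earlier strategy passes the static lower bound for large $n$.

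We use several existing ideas. Lemma~\ref{lem:frame} is a version of the design of \citet{l65,l71}; see also \citet{jp19}. \citet{b09} and \citet{m23} use coin-weighing schemes to run many adaptive searches together. A $\half\log\log$ gain from correlated signals is known for the Gaussian multiple-access channel with feedback \citep{k02}, where senders transmit real numbers and have long messages. Our lower bound combines the projection step of \citet{ms54} with the counting of transcripts, as in \citet{bh15}. Our main technical contribution is the construction in Sections~\ref{sec:bundles} and~\ref{sec:stages}.

\subsection{Scores and Weighings}
Let $\ell\in\{0,1\}^n$ be the hidden labeling, and write $\ell(S)=\sum_{i\in S}\ell_i$. An adversary is \emph{static} if it chooses all its queries, possibly at random, before it sees any answer. We reduce all three metrics to one type of query.

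\begin{definition}[Weighing]
For an integer $W\ge1$, a $W$-weighing is a vector $q\in\{0,\dots,W\}^n$. Its answer is $\ip{q}{\ell}$.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all sufficiently large $n$ and all $W$ with $\log W\le n^{1/20}$. Put $L=\log(W\sqrt n)$.
\begin{enumerate}
\item[(a)] A deterministic polynomial-time adversary recovers every labeling with at most $n/(L+\half\log L-C)$ $W$-weighings.
\item[(b)] Any adversary, even a randomized one, that recovers a uniformly random labeling with probability at least $1/2$ needs at least $n/(L+\half\log L+C)$ $W$-weighings.
\item[(c)] A static adversary with the guarantee in (b) needs at least $n/(L+C)$ $W$-weighings. A randomized static adversary achieves it with at most $n/(L-C)$.
\end{enumerate}
\end{theorem}

Coin weighing is the case $W=1$. Guessing $1$ exactly on a set $S$ gives $2\ell(S)+n-|S|-\ell([n])$ correct answers, so accuracy queries and $1$-weighings are equivalent once one query has revealed $\ell([n])$. The optimal number of either is therefore
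\[
\frac{2n}{\log n+\log\log n+O(1)},
\]
and adaptivity saves at least $(2-o(1))\,n\log\log n/\log^2 n$ queries. The constant in (a) is large, so the separation is asymptotic and makes no claim about datasets of practical size.

\section{Algorithms for Exact Inference using Adaptive Weighings}\label{sec:alg}
This section proves Theorem~\ref{thm:main}(a). Throughout, $n$ is sufficiently large and implied constants are absolute. Rounding $W$ down changes $L$ by less than $1$, so we assume $W=2^w$. Note that $\half\log n\le L\le 2n^{1/20}$.

The adversary \emph{draws} datapoints in the order $1,2,3,\dots$, and a point is \emph{fresh} until it is drawn. Points beyond $n$ are dummies with label $0$, which are left out of the actual queries. It suffices to draw at least $n$ points and to finish knowing the label of every point drawn. A \emph{direct weighing} of a set gives weight $W$ to its points and weight $0$ to all others.

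\subsection{Inference using Frames}\label{sec:frames}
A \emph{request} of \emph{width} $r$ is a set $S$ for which we want $\ell(S)\bmod 2^r$. It is \emph{plain} if $|S|<2^r$, in which case the residue equals $\ell(S)$. To \emph{read} a point is to request it with width $1$.

\begin{definition}[Frame]
A $(d,w)$-frame has a \emph{register} with $|a|-1+w$ \emph{cells} for each nonempty $a\subseteq[d]$. A register holds a list of requests whose widths add up to its number of cells, followed by one \emph{top set}. All sets in a frame are pairwise disjoint. We order the registers by nonincreasing $|a|$, and the sets within a register as listed.
\end{definition}

A frame has $2^d-1$ top sets and $d2^{d-1}+(2^d-1)(w-1)$ cells. For $w\le 2^d$,
\begin{equation}\label{eq:cells}
2^d(d/2+w-2)\le\text{number of cells}\le 2^d(d/2+w).
\end{equation}

\begin{lemma}\label{lem:frame}
For every $(d,w)$-frame there are $2^d$ weighings, with weights in $\{0,1,2,4,\dots,2^w\}$ and with only $0$ and $2^w$ used on top sets, that have the following property. Let $S$ be a set in the frame, and suppose $\ell(S')$ is known for every set $S'$ preceding $S$. Then the answers give $\ell(S)\bmod 2^r$ if $S$ is a request of width $r$, and give $\ell(S)$ if $S$ is a top set.
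\end{lemma}
\begin{proof}
Index the weighings by $t\subseteq[d]$. Let $S$ lie in register $a$, and let $e=e(S)$ be the total width preceding it in that register. Since $e\le|a|-1+w$, we can choose a family $E$ of $2^{\max(e-w,0)}$ subsets of $a$ of even size. In weighing $t$, give the points of $S$ weight $2^{\min(e,w)}$ if $t\cap a\in E$, and weight $0$ otherwise.

Let $Y_t$ be the answers, and consider $\sum_{t\subseteq a}(-1)^{|t|}Y_t$. A set $S$ in register $a$ contributes $2^{e(S)}\ell(S)$. A set in a register $a'\not\supseteq a$ contributes $0$, because toggling an element of $a\setminus a'$ in $t$ reverses the sign and preserves the weight. Registers $a'\supsetneq a$ precede $a$. After subtracting the contributions of all sets preceding $S$, we are left with $\sum 2^{e(S')}\ell(S')$, taken over $S$ and the sets after it in its register. Divide by $2^{e(S)}$. If $S$ is the top set, the result is $\ell(S)$. Otherwise all later terms are multiples of $2^r$.
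\end{proof}

Decoding can continue past a request only when its exact sum is known. This is automatic for plain requests. For the others we will have to determine the carry.

From now on, fix $d=\lfloor\frac14\log n\rfloor$ and $h=2^d$. We call a $(d,w)$-frame \emph{small}, and write $K$ for its number of cells. By \eqref{eq:cells}, $K\le hL$, $K=\Omega(hL)$ and $K=O(n^{0.3})$.

A \emph{batch} is a list of disjoint requests, each of width at most $\log L$. To run it, we fill the registers of small frames in turn, moving to the next register whenever a request does not fit. Each unused cell reads a fresh point, called a \emph{filler}. Every frame but the last has at most $h\log L\le K/2$ fillers. Hence
\begin{equation}\label{eq:batch}
\text{a batch of total width $b$ uses at most $2b/K+1$ small frames.}
\end{equation}
The top sets of these frames are reserved for Section~\ref{sec:stages}. They contain none of the points used in batches.

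\subsection{Inference on Lopsided Sets}
Reading a set point by point costs one cell per label. The next lemma never costs more, and it costs less when nearly all labels take a specified value.

\begin{lemma}\label{lem:lopsided}
Let $A$ be a set of points and $c\in\{0,1\}$. All labels in $A$ can be found with one direct weighing and at most two batches of plain requests. The total width is $|A|-\sigma$, where the \emph{saving} $\sigma$ is nonnegative and
\[
|\{i\in A:\ell_i=c\}|\le\tfrac{11}{12}|A|+\sigma.
\]
\end{lemma}
\begin{proof}
The direct weighing of $A$ gives the number $g$ of labels different from $c$. If $g=0$, we are done and $\sigma=|A|$. If $g>|A|/12$, read every point, so that $\sigma=0$.

In the remaining case $|A|\ge12$. Split $A$ into $\lfloor|A|/3\rfloor$ triples and at most two single points. Request each triple with width $2$, and read the single points. At most $g$ triples have sum $1$ or $2$. Read two points from each of these in a second batch. All labels are now known, and
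$\sigma\ge\lfloor|A|/3\rfloor-2g\ge|A|/4-|A|/6=|A|/12$.
\end{proof}

\subsection{Growing Bundles using Masked Sums}\label{sec:bundles}
\begin{definition}[Bundle]
A \emph{bundle} is a nonempty set of points whose labels are known to equal either a given vector or its complement. Its \emph{core} is a fixed subset, containing at least half its points, on which that vector is constant. Its \emph{bit} is the common label of the core.
\end{definition}

The bit determines all labels in the bundle, and reading one core point reveals it. Each bundle has a \emph{level}, and a bundle of level $j$ has at least $2^j$ points. A newly drawn point is a bundle of level $0$. By placing $2^i$ core points of a bundle of level $i+1$ in a set, we give its bit the coefficient $2^i$ in the sum of that set.

A \emph{merge of width $r$} acts on two bundles of the same level $j$, with bits $x_0$ and $y$. It also uses a fresh point with label $z_0$ and, for each $1\le i<r$, two bundles of level $i+1$ with bits $x_i$ and $z_i$. These $2r+1$ bundles are disjoint. Put
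\[
X=\sum_{i=0}^{r-1}2^ix_i,\qquad Z=\sum_{i=0}^{r-1}2^iz_i .
\]
Choose a set $S$ of $2^{r+1}-1$ core points with $\ell(S)=X+y+Z$. We first request $S$ with width $r$ and obtain $s=\ell(S)\bmod 2^r$. We then find the bits of the \emph{mask} $Z$. This gives $v=(X+y)\bmod2^r$. Since $0\le X+y\le2^r$, there are two cases.

\begin{itemize}
\item \textbf{Success: $Z\ne s$.} Then $v\neq0$, so $X+y=v$ and $(y,X)$ is $(0,v)$ or $(1,v-1)$. The bundles whose bits differ between these two candidates together form one bundle, and the bits of the others are known. Both $y$ and $x_0$ differ, so the new bundle has at least $2^{j+1}$ points. We give it level $j+1$.
\item \textbf{Failure: $Z=s$.} Then $(y,X)$ is $(0,0)$ or $(1,2^r-1)$. We read $y$, which determines all $2r+1$ bits.
\end{itemize}
In both cases we end up knowing $\ell(S)$ exactly.

For example, let $r=2$, and suppose we find $s=1$ and then $Z=3$. Then $v=2$, so $(y,x_0,x_1)$ is $(0,0,1)$ or $(1,1,0)$, and $\ell(S)=5$ either way. Four cells have turned five unknown bits into one.

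The mask is what protects us in the worst case. Once $s$ is known, we know which value of $Z$ causes failure, and Lemma~\ref{lem:lopsided} gives a saving whenever that value occurs too often.

\begin{lemma}\label{lem:merge}
Any $M$ merges of width $r\le\log L$ on disjoint bundles can be completed with $O(Kr)$ batches and direct weighings, after which the sum of every set in the frames used is known. If $F$ merges fail, the total width is $2rM+F-\sigma$, where $\sigma\ge0$ and
\[
F\le(11/12)^rM+\sigma .
\]
\end{lemma}
\begin{proof}
Run the $M$ requests $S$ as one batch. Each of its frames holds at most $K$ merges. In round $t=1,\dots,K$ we complete the $t$-th merge of every frame that has one. The sets preceding this merge in its frame are completed merges, fillers and top sets. Applying Lemma~\ref{lem:frame} along the order of the frame gives all their sums, and then gives the residue $s$ of this merge.

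Within a round, we find the bits $z_i$ for $i=0,\dots,r-1$ in turn, using one core point for each. Call a merge \emph{at risk} before step $i$ if $z_0,\dots,z_{i-1}$ agree with the binary digits $s_0,\dots,s_{i-1}$ of its residue. Let $A_i$ be the number of such merges in the round. For $c=0$ and for $c=1$, apply Lemma~\ref{lem:lopsided} to the bits $z_i$ of the merges that are at risk and have $s_i=c$. Read $z_i$ for the merges that are not at risk. If the two savings add up to $\sigma_i$, then
\[
A_{i+1}\le\tfrac{11}{12}A_i+\sigma_i .
\]
The round therefore has $A_r\le(11/12)^rA_0+\sum_i\sigma_i$ failures. One more batch reads their bits $y$.

A round uses at most $5r+1$ batches and $2r$ direct weighings. These batches contain only plain requests, so they can be decoded at once. Let $\sigma$ be the total saving over all rounds. Summing over rounds gives the bound on $F$. The residues take width $rM$, the masks take $rM-\sigma$, and the failures take $F$.
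\end{proof}

A \emph{stack} of height $k\geq 0$ consists of one bundle of each level $1,\dots,k$. Its \emph{probe} is a set with $2^{j-1}$ core points from the bundle of level $j$, for each $j$. The binary digits of the sum of the probe are the bits of these bundles. One top set can therefore reveal a whole stack. Algorithm~\ref{alg:stacks} produces stacks.

\begin{algorithm}[t]
\textbf{Input:} integers $N$ and $R$ with $1\le R\le N\le LR$.\\
Draw $N$ points as bundles of level $0$. For $j=0,1,\dots$, let $n_j$ be the number of bundles of level $j$ produced, with $n_0=N$, and do the following.\\
\quad 1. If $n_j<R$, set $J=j$ and leave the loop.\\
\quad 2. Reserve $R$ of these bundles.\\
\quad 3. Keep $\lceil2^{-j-1}n_j\rceil$ others as \emph{spares}, or all the others if there are fewer.\\
\quad 4. Pair up the rest, leaving at most one over. Using Lemma~\ref{lem:merge}, merge the pairs with width $r_j=\max(1,\lfloor j/3\rfloor)$. Take the bundles for $x_i,z_i$ with $i\ge1$ from the spares.\\
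Form $R$ stacks of height $J-1$ from the reserved bundles of levels $1,\dots,J-1$. In one last batch, read the bit of every other remaining bundle.
\caption{Producing $R$ stacks}
\label{alg:stacks}
\end{algorithm}

\begin{lemma}\label{lem:stacks}
For every labeling, Algorithm~\ref{alg:stacks} uses at most $4N/K+n^{1/3}$ small frames and at most $n^{1/3}$ direct weighings. It finds the sum of every set in those frames, and the label of every point it draws that is not in a stack. Let $P$ be the number of points it draws and $b$ the total width of its requests, both excluding fillers. Then its \emph{surplus} $P-b$ satisfies
\[
P-b\ge R\bigl(\log(N/R)-C_0\bigr)
\]
for an absolute constant $C_0$.
\end{lemma}
\begin{proof}
Since $n_{j+1}\le n_j/2$, we have $1\le J\le1+\log L$. In particular, all widths are at most $\log L$.

\emph{The spares suffice.} Spares of level $i$ are needed only for $i\ge2$, and only by merges at levels $j\ge3i$. Level $j$ has at most $n_j/2$ merges, and each needs two of them. The total demand is at most
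\[
\sum_{j\ge3i}n_j\le\sum_{j\ge3i}2^{i-j}n_i=2^{1-2i}n_i\le2^{-i-1}n_i .
\]
If step 3 kept fewer spares than this, then level $i$ had no merges and there is no demand.

\emph{Counting bundles.} Let $\sigma$ be the total saving over all levels. Each of the $P$ points starts as one bundle. Before savings, a successful merge uses width $2r$ and lowers the number of bundles by $2r$. A failed merge uses width $2r+1$ and lowers it by $2r+1$. A final read uses width $1$ and lowers it by $1$. At the end $R(J-1)$ bundles remain, so
\begin{equation}\label{eq:surplus}
P-b=R(J-1)+\sigma .
\end{equation}

\emph{Cost.} There are at most $\sum_jn_j/2\le N$ merges, and each draws one point. Thus $b\le P\le2N$. The number of batches and direct weighings is $O(K\log^2L)\le n^{1/3}$. The bound on the number of frames follows from \eqref{eq:batch}.

\emph{Short stacks force a large saving.} Each level $j<J$ has at least $\half\bigl((1-2^{-j-1})n_j-R-2\bigr)$ merges. Put
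\[
\gamma_j=(1-2^{-j-1})\bigl(1-(11/12)^{r_j}\bigr),\qquad \gamma=\prod_{j\ge0}\gamma_j .
\]
Each $\gamma_j$ lies in $(0,1)$ and $\sum_j(1-\gamma_j)<\infty$, so $\gamma$ is a positive absolute constant. Lemma~\ref{lem:merge} gives
\[
2^{j+1}n_{j+1}\ge\gamma_j\,2^jn_j-2^j(R+2+2\sigma).
\]
By induction, $2^Jn_J\ge\gamma N-2^J(R+2+2\sigma)$. Since $n_J<R$,
\[
\gamma N\le2^J(2R+2+2\sigma)\le2^{J+2}R\,(1+\sigma/R).
\]
Take logarithms and use $\log(1+u)\le1+u$ for $u\geq0$. This gives $J+\sigma/R\ge\log(N/R)+\log\gamma-3$. By \eqref{eq:surplus}, the lemma holds with $C_0=4+\log(1/\gamma)$.
\end{proof}

\subsection{Inference using Stacks}\label{sec:stages}
Small frames allow the many rounds of interaction needed to produce stacks, but larger frames have more cells per weighing. Algorithm~\ref{alg:main} gets both advantages by running large frames inside the top sets of small ones. It works in stages, and each stage reads the stacks produced by the one before.

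Let $H_0$ be the least power of two that is at least $\sqrt n$, and put $\mu=hH_0=O(n^{3/4})$. Let $m$ be a multiple of $\mu$ with $n/(2L)\le m\le n$. Write
\[
m/\mu=\sum_{k=0}^{\kappa}c_k2^k\quad\text{with every }c_k\in\{1,2\}.
\]
Every positive integer has such an expansion. For $k=0,\dots,\kappa$ in order, we run $c_k$ stages of \emph{size} $2^kH_0$. Thus each stage after the first has the same size as its predecessor or twice that size.

\begin{algorithm}[t]
In a stage of size $H=2^D$, do the following.\\
\quad 1. Set up $h-1$ disjoint $(D,0)$-frames, called \emph{large}. Every cell reads a fresh point. The $(h-1)(H-1)$ top sets are the probes of the stacks from the previous stage. In the first stage they are empty.\\
\quad 2. Run exactly $H$ small frames, whose cells are assigned in steps 3 and 4. The $h-1$ top sets of the $t$-th small frame are the supports of the $t$-th weighings of the $h-1$ large frames.\\
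\quad 3. If there is a next stage, of size $H'$, use these small frames to run Algorithm~\ref{alg:stacks} with $N=\lfloor KH/8\rfloor$ and $R=(h-1)(H'-1)$.\\
\quad 4. In the small frames left over, let every cell read a fresh point.\\
\quad 5. Decode the large frames.
\caption{Exact inference using adaptive weighings}
\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Correctness.} In step 3 we have $H\le H'\le2H$, so $N/R\le L$ and $N/R=\Omega(L)$. Lemma~\ref{lem:stacks} applies, and step 3 uses at most $H/2+n^{1/3}\le H$ small frames. The large frames are disjoint from each other and from the points drawn in steps 3 and 4, so every small frame is valid.

After step 4, the sums of all top sets of the small frames are known. A large frame uses only weights $0$ and $1$, so these sums are the answers to all its weighings. Its requests are plain, so Lemma~\ref{lem:frame} decodes it completely. This reveals its fresh points and its stacks. The last stage produces no stacks. Hence every point drawn is known at the end.

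\emph{The number of points drawn.} This number equals the total number of cells, in small and large frames, plus the total surplus. Let stage $i$ have size $H=2^D$, so that its small frames take $m_i=hH$ weighings. By \eqref{eq:cells} and $D\le\log n\le h$, its number of cells is at least
\[
hH(d/2+w-2)+(h-1)H(D/2-2)\ge m_i\bigl(w+\half\log m_i-5\bigr).
\]
For $i>1$, the run of Algorithm~\ref{alg:stacks} that supplies stage $i$ has surplus at least
\[
(h-1)(H-1)\bigl(\log L-O(1)\bigr)\ge m_i\bigl(\log L-O(1)\bigr).
\]
The first stage lacks this term, but $m_1\log L=\mu\log L=O(m)$. Also $\sum_im_i=m<2^{\kappa+2}\mu$, which gives
\[
\sum_im_i\log\frac m{m_i}\le\sum_{k=0}^{\kappa}2^{k+1}\mu\,(\kappa+2-k)=O(m).
\]
Using $m\ge n/(2L)$, the number of points drawn is therefore at least
\[
m\bigl(w+\half\log m+\log L-O(1)\bigr)\ge m\bigl(L+\half\log L-C_1\bigr)
\]
for an absolute constant $C_1>0$.

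Let $\lambda=L+\half\log L-C_1$, and take $m$ to be the least multiple of $\mu$ with $m\ge n/\lambda$. This $m$ is in the required range, and at least $n$ points are drawn. There are $O(\log n)$ stages, so there are $O(n^{1/3}\log n)$ direct weighings. The total number of weighings is at most
\[
n/\lambda+O(n^{3/4})\le n/(\lambda-1),
\]
because $n/\lambda^2=\Omega(n^{0.9})$. Every step is explicit and handles polynomially many integers of $O(L)$ bits, so the running time is polynomial.
\end{proof}

\begin{remark}\label{rem:groups}
The weighings come in $O(n^{3/4})$ groups, each a small frame or one direct weighing, and each group is fixed before it starts. All weights lie in $\{0,1,2,4,\dots,W\}$. A request has fewer than $2L$ points, so in any group at most $2LK\le\sqrt n$ points receive a weight other than $0$ or $W$.
\end{remark}

\section{Limits on Exact Inference}\label{sec:lower}
We now show that Algorithm~\ref{alg:main} is optimal and that no static adversary matches it. To cover all three metrics, we allow a more general query.

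\begin{lemma}\label{lem:count}
Suppose a query is a pair $(\theta,\xi)\in\mathbb R^n\times\mathbb R$ with $\|\theta\|_2\le\Lambda$, and its answer is $\lfloor\ip\theta\ell+\xi\rfloor$. Consider a deterministic adversary that makes $m$ queries.
\begin{enumerate}
\item[(i)] At most $\bigl(\mathrm e(4+\Lambda\sqrt{n/m})\bigr)^m$ sequences of answers occur.
\item[(ii)] If the adversary is static and $\delta>0$, then outside a set of at most $\delta2^n$ labelings, at most $\bigl(\mathrm e(4+\Lambda/\delta)\bigr)^m$ sequences of answers occur.
\end{enumerate}
\end{lemma}
\begin{proof}
For $x\ge0$, the number of $k\in\mathbb Z^m$ with $\|k\|_1\le m(1+x)$ is at most
\begin{equation}\label{eq:ball}
2^m\binom{\lfloor m(1+x)\rfloor+m}{m}\le\bigl(\mathrm e(4+2x)\bigr)^m .
\end{equation}
Let $a_t$ be the $t$-th answer, and let $u_0=(\half,\dots,\half)$.

(i) Let $u_t$ be the Euclidean projection of $u_{t-1}$ onto the slab $\{u:a_t\le\ip{\theta_t}{u}+\xi_t\le a_t+1\}$. The slab is convex and contains $\ell$, so
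\[
\|u_t-u_{t-1}\|_2^2\le\|\ell-u_{t-1}\|_2^2-\|\ell-u_t\|_2^2 .
\]
Summing gives $\sum_t\|u_t-u_{t-1}\|_2^2\le n/4$. Put $k_t=a_t-\lfloor\ip{\theta_t}{u_{t-1}}+\xi_t\rfloor$. Then $|k_t|\le1+\Lambda\|u_t-u_{t-1}\|_2$, and Cauchy--Schwarz gives $\|k\|_1\le m+\half\Lambda\sqrt{mn}$. The earlier answers determine $\theta_t$, $\xi_t$ and $u_{t-1}$, so by induction $k$ determines all the answers. Apply \eqref{eq:ball}.

(ii) Put $k_t=a_t-\lfloor\ip{\theta_t}{u_0}+\xi_t\rfloor$, so that $|k_t|\le1+|\ip{\theta_t}{\ell-u_0}|$. For uniform $\ell$, this inner product has mean $0$ and variance at most $\Lambda^2/4$. By Markov's inequality, $\|k\|_1\le m+m\Lambda/(2\delta)$ with probability at least $1-\delta$. Apply \eqref{eq:ball} again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
For the lower bounds we may fix the adversary's random choices and pad it with extra queries. Each sequence of answers leads to at most one correctly recovered labeling. We use Lemma~\ref{lem:count} with $\Lambda=W\sqrt n=2^L$.

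Let $m=\lfloor n/(L+\half\log L+4)\rfloor$. Then $n/m\le2L$, and the bound in (i) is at most $2^{m(L+\frac12\log L+3)}\le2^{n-m}$. The success probability is at most $2^{-m}$, which proves (b). For a static adversary, let $m=\lfloor n/(L+5)\rfloor$ and $\delta=1/4$. The bound in (ii) is at most $2^{m(L+4)}\le2^{n-m}$, so the success probability is at most $1/4+2^{-m}<1/2$.

The upper bound in (c) is the standard random construction. Choose all weights independently and uniformly from $\{0,\dots,W\}$. A sum of $s\geq1$ such variables takes any given value with probability at most $\min\{1/2,\,c/(W\sqrt s)\}$, for an absolute constant $c\ge1$ \citep{mr08}. By symmetry, the same holds for signed sums. This bounds the probability that one weighing fails to separate $\ell$ from a given labeling at Hamming distance $s$. Use $m=\lceil n/(L-\log(8c))\rceil$ weighings and take a union bound. The ranges $s\le n^{0.9}$, $n^{0.9}<s\le n/10$ and $s>n/10$ contribute at most
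\[
(n+1)^{n^{0.9}}2^{-m},\qquad 2^{n/2}\bigl(c\,2^{-0.9L}\bigr)^m\qquad\text{and}\qquad 2^n\bigl(4c\,2^{-L}\bigr)^m\le2^{-m},
\]
respectively. All three tend to $0$, since $m\ge n/L\ge n^{0.95}/2$.
\end{proof}

\section{Adapting to Fixed-Precision Log-Loss and to AUC}

\subsection{Log-Loss Scores}
For predictions $p\in(0,1)^n$ with logits $\theta_i=\ln(p_i/(1-p_i))$, the Log-Loss is
\[
LL(p,\ell)=-\frac1n\sum_i\ln(1-p_i)-\frac1n\ip\theta\ell .
\]
The adversary knows the first term. We consider an oracle that accepts logits in $[-B,B]$ and rounds the score to the nearest multiple of $\tau$, with ties rounded up. Some bound on the logits is needed, since otherwise one query suffices for any $\tau$ \citep{akxft21}.

\begin{theorem}\label{thm:ll}
Suppose $2\le B/(n\tau)\le2^{n^{1/20}}$, and put $L=\log(B/(\tau\sqrt n))$. The optimal number of queries for recovering every labeling is $n/(L+\half\log L+O(1))$, while a static adversary needs at least $n/(L+O(1))$. The upper bound also holds if each score has an arbitrary error smaller than $\tau$.
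\end{theorem}
\begin{proof}
Let $W=\lfloor B/(2n\tau)\rfloor$, so that $\log(W\sqrt n)=L-O(1)$. To perform a $W$-weighing $q$, submit the logits $\theta=2n\tau q$. The true score is a known number minus $2\tau\ip q\ell$. Any error smaller than $\tau$ leaves the integer $\ip q\ell$ determined, and Theorem~\ref{thm:main}(a) applies.

Conversely, the rounded score is $\tau\lfloor\ip{-\theta/(n\tau)}{\ell}+\xi\rfloor$ for a known $\xi$, and $\|\theta/(n\tau)\|_2\le2^L$. The lower-bound proofs of Section~\ref{sec:lower} apply with $\Lambda=2^L$.
\end{proof}

\subsection{AUC Scores}
Suppose there are $n_+\ge1$ positive and $n_-\ge1$ negative labels, where these counts are unknown to the adversary. Let $\rho_i$ be the rank of the $i$-th prediction in increasing order, with tied predictions sharing their average rank. The Mann--Whitney identity states that
\begin{equation}\label{eq:auc}
n_+n_-\cdot\mathrm{AUC}=\ip\rho\ell-n_+(n_++1)/2 .
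\end{equation}
An AUC query is thus a weighing whose weights must form a ranking. We get around this restriction by using points with known labels as spacers.

\begin{theorem}\label{thm:auc}
The optimal number of exact AUC queries for recovering every nonconstant labeling is
\[
\frac{n}{\frac32\log n+\half\log\log n+O(1)} .
\]
A deterministic polynomial-time adversary attains this bound without tied predictions. A static adversary needs at least $n/(\frac32\log n+O(1))$ queries.
\end{theorem}
\begin{proof}
\emph{Lower bounds.} The vector $2\rho$ is integral and has norm at most $\Lambda=2n^{3/2}$. For each fixed $n_+$, the score is a function of $\ip{2\rho}{\ell}$. The counts in Lemma~\ref{lem:count} therefore grow by a factor of at most $n$. The terms $2^{-m}$ in the lower-bound proofs of Section~\ref{sec:lower} become $n2^{-m}$, which still tends to $0$.

\emph{The first labels.} Move point $i$ from the lowest rank to the highest, keeping the order of the others. The AUC changes by $1/n_+$ if $\ell_i=1$, and by $-1/n_-$ if $\ell_i=0$. So two queries reveal both $\ell_i$ and $n_+$. From then on, by \eqref{eq:auc}, each query gives $\ip\rho\ell$.

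Let $k_j=\lceil0.95^jn\rceil$, and let $j^*$ be the last index with $k_{j^*}\ge\sqrt n$. Find $k_{j^*}=O(\sqrt n)$ labels with two queries each. Then run phases $j=j^*,\dots,1$. Phase $j$ starts with $k=k_j$ known points and finds the labels of $n'=k_{j-1}-k_j$ more, called \emph{targets}. Note that $k/20\le n'\le k/10$.

\emph{One phase.} Let $W=2^w$ be the power of two in $(k/8,k/4]$, and run Algorithm~\ref{alg:main} on the targets. We simulate each group of Remark~\ref{rem:groups} by assigning an offset $o_i$ to each target. Targets that receive only weights $0$ and $W$ in the group get distinct offsets in $[1,W]$, which is possible because $n'\le W$. The other targets, of which there are at most $\sqrt{n'}$, get offsets in $(2W,3W]$ such that the sets $o_i+\{0,1,2,4,\dots,W\}$ are pairwise disjoint. A greedy choice works, since each earlier offset excludes at most $(w+2)^2$ values and $\sqrt{n'}(w+2)^2<W$.

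For a weighing $q$ in the group, give target $i$ the rank $o_i+q_i$. These ranks are distinct and at most $4W\le k$. The known points fill the other ranks up to $k+n'$, and the remaining points take the higher ranks in a fixed order. After subtracting the contribution of the known points, we obtain $\ip q\ell$ plus a number that is constant throughout the group. One extra query with $q=0$ reveals that number.

\emph{Total cost.} Put $\lambda=\frac32\log n+\half\log\log n$. In phase $j$ we have $\log(W\sqrt{n'})=\frac32\log k_j+O(1)$ and $k_j\ge\sqrt n$. The denominator in Theorem~\ref{thm:main}(a) is therefore at least $\lambda-O(j)$, and also at least $\lambda/3$. So the phase costs at most
\[
(k_{j-1}-k_j)\bigl(1/\lambda+O(j/\lambda^2)\bigr)+O(n^{3/4})
\]
queries. There are $O(\log n)$ phases, and $\sum_jj(k_{j-1}-k_j)=O(n)$. The total is at most $n/\lambda+O(n/\lambda^2)=n/(\lambda-O(1))$.
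\end{proof}

In particular, one AUC score cannot reveal a large test set, even at unlimited precision.

\section{Membership Inference under a Query Budget}
In membership inference \citep{ssss17}, the label $\ell_i$ records whether point $i$ was used to train a model. As \citet{axft20} observed, an auditing tool that scores an attacker's guesses is an oracle for these labels, whatever the model. Our results determine how many scores allow a complete breach. They also show that a budget which is safe against submissions made all at once can be unsafe when scores are returned one at a time.

\begin{corollary}
Let $L=\half\log n$ for accuracy, let $L=\frac32\log n$ for AUC, and let $L$ be as in Theorem~\ref{thm:ll} for Log-Loss. Allow $m=\lfloor n/(L+\frac14\log L)\rfloor$ queries. Every static adversary recovers a uniformly random membership vector with probability $o(1)$. For large $n$, an adaptive adversary recovers every membership vector on which the score is defined.
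\end{corollary}
\begin{proof}
The second claim follows from Theorems~\ref{thm:main}--\ref{thm:auc}. For the first, apply Lemma~\ref{lem:count}(ii) with $\Lambda=O(2^L)$ and $\delta=L^{-1/8}$, allowing the extra factor $n$ for AUC. The success probability is at most $L^{-1/8}+n\,2^{-m(\frac18\log L-O(1))}=o(1)$.
\end{proof}

The corollary concerns recovery of the whole vector. Individual labels can be learned with far fewer queries.

\section{Conclusion and Future Work}
We determined, up to an additive constant, how many labels an adaptive adversary can recover per accuracy, AUC or fixed-precision Log-Loss score. In each case, on large datasets, the rate exceeds what any static adversary can reach. For coin weighing, this gives the second-order term of the worst-case complexity.

Three questions remain. The first is the value of the additive constant, and with it the size of the smallest dataset on which our methods help. The second is the best rate for \emph{deterministic} static coin weighing. The classical constructions give $L-\half\log L+O(1)$ and the upper limit is $L+O(1)$, and we do not locate the answer between them. The third is how much interaction is needed. Algorithm~\ref{alg:main} uses polynomially many rounds, and we do not know whether a constant number of rounds can give the same gain.

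\end{document}
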